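# Constraining Gaussian Processes to Time-Varying Linear Systems with Singular Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models of dynamic processes often have coefficients that change with time. Besginow and Lange-Hegermann constructed Gaussian Processes (GPs) with realizations dense in the solution set of any linear homogeneous system of Ordinary Differential Equations (ODEs) with constant coefficients. We extend their theorem to all systems with analytic or quasi-analytic coefficients, without assumptions on rank, controllability or singular points. The covariance function is a differential operator applied to squared exponential kernels, plus a locally finite sum of rank one kernels. The number of latent processes is always the least possible. On compact intervals, and for polynomial coefficients, the number of rank one kernels is finite and also the least possible. For polynomial coefficients over $\mathbb Q$, the operator is computed in polynomial time. The theorem fails in every Denjoy–Carleman class that is not quasi-analytic.

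## 1 Introduction

Time-varying linear systems arise whenever a model is linearized along a trajectory, or when masses, gains or geometry change during operation. They often have singular points, for example where an actuator momentarily loses its effect or a leading coefficient vanishes.

For constant coefficients, Besginow and Lange-Hegermann [4, Theorem 1] construct a GP, the LODE-GP, whose realizations are dense in the set of smooth solutions. They decouple the system by the Smith normal form, place a prior on each scalar equation, and transform back. For variable coefficients, the algebraic constructions of GP priors either need a parametrizable system [15, 16] or impose part of the equations by conditioning at finitely many points [17].

We remove the restriction to constant coefficients and keep the prior exact. A diagonal form still exists, but its base change matrices have poles. Transforming back therefore produces functions that blow up, while clearing denominators loses solutions.

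Our construction expresses the absence of poles as linear conditions on Taylor coefficients. We show that the functions satisfying such conditions form the image of one *square* operator matrix (Lemma 1). Composing it with the base change cancels the poles, without losing solutions or adding latent functions.

The contributions are:

1. An exact prior for every system with quasi-analytic coefficients on any interval, with the least number of latent processes (Theorem 1(a)).
2. The least number of additional rank one kernels for compact intervals, polynomial coefficients and periodic coefficients (Theorem 1(b)).
3. A deterministic polynomial time algorithm for the operator part of the covariance when the coefficients lie in $\mathbb Q[t]$ (Theorem 2).
4. Examples showing that the hypotheses cannot be dropped, and a weaker statement that holds for all smooth coefficients (Propositions 2 and 3).

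The results are theoretical. Section 5 evaluates them symbolically on examples.

## 2 Related Work

Pushing a GP forward along a parametrization goes back to [14] and earlier work, and was made algorithmic in [15]. Operator rings with polynomial and certain analytic coefficients are treated in [16], for parametrizable systems. Non-controllable systems are covered by [4] for ODEs and by [9, 11] for partial differential equations, always with constant coefficients. Latent force models [1] use Green's operators and need a well-posed forward problem.

The closest recent work is ghost tasking [17]. It enlarges a variable coefficient system of full row rank to a parametrizable one, and then conditions the auxiliary outputs to vanish at chosen points. This applies to partial differential equations as well. We treat only ODEs, but our realizations satisfy the original equations everywhere.

In systems theory, diagonal forms describe solutions locally or outside a discrete set [5, 12, 23], and singular points can be handled by admitting hyperfunctions [8]. Parametric solutions of a single underdetermined equation are computed in [22]. The minimal parametrizations of [7] have as many columns as ours. They are guaranteed to reach all solutions over injective function spaces, and $C^\infty$ is not injective for variable coefficients.

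For polynomial coefficients, a part of Theorem 1 can be derived from known algebra. The first Weyl algebra is hereditary, so the controllable part splits off as in Quadrat and Robertz [18]. With at least two free functions, their constructive version of Stafford's theorem [19] then gives a parametrization of minimal size. We know of no polynomial time bound for that route. It also fails for one free function, as their example $x'=tu$ shows. Our proof uses neither result.

Two of our ideas come from the theory of the Weyl algebra. Subspaces defined by point conditions, and their description by differential operators and residues, appear in work of Wilson [21], Cannings and Holland [6], and Berest and Wilson [3]. The exchange of $t$ and $\partial_t$ behind Theorem 2 is central to [3, 21]. We use these ideas to obtain surjectivity on smooth functions. Computing kernels of operator matrices by linear algebra is standard [2].

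## 3 Background

### 3.1 Gaussian Processes

Let $I\subseteq\mathbb R$ be an interval with non-empty interior. Equip $\mathcal F=C^\infty(I,\mathbb R)$ with uniform convergence of all derivatives on compact subintervals, and write $\partial=\partial_t$. For $A\in\mathcal F[\partial]^{m\times n}$ put
$$\operatorname{sol}(A)=\{f\in\mathcal F^n\mid Af=0\}.$$
We call a GP *exact* for $A$ if the topological support of its law is $\operatorname{sol}(A)$. This means that its realizations are almost surely solutions and that every neighborhood of every solution has positive probability. Every closed subspace of $\mathcal F^n$ is the support of some Gaussian measure. As in [4], the content of our theorem is therefore the form of the covariance and its construction.

A family of functions is *locally finite* if all but finitely many of its members vanish on each compact subinterval. We consider GPs
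$$g=Bh+\sum_i\xi_i\varphi_i. \tag{1}$$
Here $B\in\mathcal F[\partial]^{n\times r}$, and the *features* $\varphi_i\in\mathcal F^n$ form a locally finite family. The $r$ *latent processes* in $h$ are centered GPs with covariance $k_{\rm SE}(t_1,t_2)=\exp(-\frac12(t_1-t_2)^2)$. The $\xi_i$ are standard normal, and all these random elements are independent. The covariance of $g$ is
$$k(t_1,t_2)=B\,k_{\rm SE}\,(B')^T+\sum_i\varphi_i(t_1)\varphi_i(t_2)^T, \tag{2}$$
where $B'$ acts on $t_2$. LODE-GPs have this form.

The GP with covariance $k_{\rm SE}$ has full support in $C^\infty$ of a compact interval [16, Proposition 1]. The same holds in $\mathcal F$, since each basic open set involves only one compact subinterval. The map $(h,\xi)\mapsto g$ is continuous for the product topology. Hence
$$\operatorname{supp}(g)=\overline{B\mathcal F^r+\Big\{\sum_ic_i\varphi_i\ \Big|\ c_i\in\mathbb R\Big\}}. \tag{3}$$

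### 3.2 Diagonal form

Let $\mathcal O$ be the unital $\mathbb R$-algebra generated by the coefficients of $A$ and all their derivatives. We call $A$ *quasi-analytic* if no non-zero element of $\mathcal O$ vanishes to infinite order at a point of $I$. This includes all systems with real analytic coefficients, or with coefficients in one quasi-analytic Denjoy–Carleman class. Equations with meromorphic coefficients are included after multiplying them by a common denominator.

A subset of $I$ is *discrete* if it meets each compact subinterval in a finite set. Let $\widetilde{\mathcal F}$ be the ring of functions $f$, smooth outside a discrete set, such that near every $z\in I$ some $(t-z)^kf$ extends smoothly. By Taylor's formula, near $z$ such an $f$ is uniquely the sum of a smooth function and a *principal part* $\operatorname{pp}_zf$, a polynomial in $(t-z)^{-1}$ without constant term. The coefficient of $(t-z)^{-1}$ is $\operatorname{Res}_zf$. We have $f\in\mathcal F$ if and only if all principal parts vanish.

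For quasi-analytic $A$, non-zero elements of $\mathcal O$ have a discrete set of zeros, all of finite order. So $\mathcal O$ has a field of fractions $K\subseteq\widetilde{\mathcal F}$. The ring $K[\partial]$ acts on $\widetilde{\mathcal F}$ and is left and right Euclidean. Row and column elimination [13, Chapter 3] gives matrices $U,V$, invertible over $K[\partial]$, such that
$$UAV=D$$
is diagonal, with non-zero entries $d_1,\dots,d_{n-r}$ in the first $n-r$ diagonal positions and zeros elsewhere. We call $r=n-\operatorname{rank}A$ the *number of free functions*.

We may assume that $V^{-1}$ and $D$ have coefficients in $\mathcal O$. Indeed, replace $V,D$ by $Vc^{-1},Dc^{-1}$ for a common denominator $c$ of $V^{-1}$, and then multiply $U$ and $D$ on the left by a common denominator of $D$. Write
$$V=\begin{bmatrix}C&P\end{bmatrix},\qquad V^{-1}=\begin{bmatrix}M\\ L\end{bmatrix},$$
where $P$ has $r$ columns and $L$ has $r$ rows. Let $Z$ be the discrete set consisting of the poles of the coefficients of $V$ and the zeros of the leading coefficients of the $d_i$.

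**Example 1.** Our running example on $I=\mathbb R$ has a state $x$, an input $u$ whose gain changes sign, and a disturbance $w$:
$$x'=tu+w,\qquad t^3w'=2w.$$
With $U$ the identity,
$$\underbrace{\begin{bmatrix}\partial&-t&-1\\0&0&t^3\partial-2\end{bmatrix}}_{A}\underbrace{\begin{bmatrix}0&0&1\\-t^{-1}&-t^{-1}&t^{-1}\partial\\0&1&0\end{bmatrix}}_{V}=\underbrace{\begin{bmatrix}1&0&0\\0&t^3\partial-2&0\end{bmatrix}}_{D}.$$
Pushing a squared exponential GP through the last column of $V$ gives $u$ a pole almost surely. Multiplying that column on the right by $t^2$ removes the pole, but forces $x(0)=0$.

## 4 Constructing a GP for time-varying differential equations

Our main result is the following.

**Theorem 1 (time-varying LODE-GPs).** *Let $A\in\mathcal F[\partial]^{m\times n}$ be quasi-analytic, with $r$ free functions.*

*(a) There are $B\in\mathcal F[\partial]^{n\times r}$ and a locally finite family $(\varphi_i)$ such that*
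$$\operatorname{sol}(A)=B\mathcal F^r+\Big\{\sum_ic_i\varphi_i\ \Big|\ c_i\in\mathbb R\Big\}. \tag{4}$$
*In particular, the centered GP with covariance (2) is exact. Every exact GP of the form (1) has at least $r$ latent processes.*

*(b) Suppose that $I$ is compact, or that the coefficients are polynomials, or that $I=\mathbb R$ and the coefficients have a common period. Then $B$ and $(\varphi_i)$ can be chosen such that the sum (4) is direct and no exact GP of the form (1), with any number of latent processes, has fewer features. In the first two cases the number of features is at most $(|Z|+1)\sum_i\operatorname{ord}d_i<\infty$.*

*In both parts, $B$ has analytic coefficients if $A$ does.*

The next lemma removes the poles. A *point condition at $z$* is a linear functional on $\mathcal F^r$ that depends only on finitely many Taylor coefficients at $z$. The proof is in Appendix A.

**Lemma 1.** *Let $Z\subset I$ be discrete and let $\kappa\ge0$ be an integer. For each $z\in Z$ let $\Lambda_z$ be a vector space of point conditions at $z$ with $\dim\Lambda_z\le\kappa$. Then there is an $r\times r$ operator matrix $W$ of order at most $\kappa$, with real analytic coefficients, such that*
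$$W\mathcal F^r=\{p\in\mathcal F^r\mid \ell(p)=0\text{ for all }z\in Z,\ \ell\in\Lambda_z\}.$$
*If $Z$ is finite, the coefficients can be chosen as rational functions without poles on $I$.*

**Example 2.** For $r=1$ and $I=\mathbb R$, the construction in Appendix A gives these operators.

| Conditions | $W$ |
|---|---|
| $p^{(s)}(0)=0$ | $t\partial-s$ |
| $p'(0)=a\,p(0)$ | $e^{at}(t\partial-1)$ |
| $p'(j\pi)=0$ for all $j\in\mathbb Z$ | $\sin(t)\,\partial-\cos(t)$ |

*Proof of Theorem 1.*

**Step 1: decoupling.** Put
$$Y=\{y\in\mathcal F^{n-r}\mid d_iy_i=0\text{ for all }i\}.$$
Each $d_i$ is non-singular on every component of $I\setminus Z$. So the restrictions of $Y$ to any compact subinterval form a finite dimensional space. If $Z$ is finite, then $\dim Y\le(|Z|+1)\sum_i\operatorname{ord}d_i$.

If $f\in\operatorname{sol}(A)$, then $y=Mf$ and $p=Lf$ are smooth and $f=Cy+Pp$. Moreover $y\in Y$, because $DV^{-1}f=UAf=0$. Conversely, for $y\in Y$ and $p\in\mathcal F^r$, the vector $f=Cy+Pp\in\widetilde{\mathcal F}^n$ satisfies $Af=0$, $Mf=y$ and $Lf=p$. With $T_z(p)=\operatorname{pp}_z(Pp)$ this gives
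$$\operatorname{sol}(A)=\{Cy+Pp\mid y\in Y,\ p\in\mathcal F^r,\ T_z(p)=-\operatorname{pp}_z(Cy)\text{ for all }z\in Z\}. \tag{5}$$
For some $k_z\ge1$, the map $T_z$ depends only on the Taylor coefficients of $p$ at $z$ of degree less than $k_z$. In particular it has finite rank. Define
$$E=\bigcap_{z\in Z}\ker T_z\subseteq\mathcal F^r,\qquad Y_0=\{y\in Y\mid\operatorname{pp}_z(Cy)\in\operatorname{im}T_z\text{ for all }z\in Z\}.$$
By (5), $M$ maps $\operatorname{sol}(A)$ into $Y_0$, with kernel $S_0=PE$.

**Step 2: the features.** Choose cutoffs $\chi_z\in\mathcal F$, equal to $1$ near $z$, whose supports are compact, pairwise disjoint and locally finite. Choose linear maps $R_z\colon\operatorname{im}T_z\to\mathbb R[t]^r$ with $T_zR_z=\mathrm{id}$. For $y\in Y_0$ put
$$\lambda(y)=Cy-P\Big(\sum_{z\in Z}\chi_z\,R_z\big(\operatorname{pp}_z(Cy)\big)\Big). \tag{6}$$
By (5), $\lambda(y)$ is a smooth solution with $M\lambda(y)=y$. Thus $M\operatorname{sol}(A)=Y_0$ and $\operatorname{sol}(A)=S_0\oplus\lambda(Y_0)$.

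Let $I_1\subseteq I_2\subseteq\cdots$ be non-degenerate compact intervals exhausting $I$. For $j\ge1$ let $Y_j$ consist of the elements of $Y_0$ that vanish on $I_j$. Each quotient $Y_j/Y_{j+1}$, $j\ge0$, is finite dimensional by Step 1. Lift a basis of each quotient to $Y_j$, and collect all the lifts in a family $(y_i)$. This family is locally finite. Subtracting the components in $Y_0/Y_1,\ Y_1/Y_2,\dots$ in turn shows that every $y\in Y_0$ is uniquely a sum $\sum_ic_iy_i$.

Put $\varphi_i=\lambda(y_i)$. By (6), the restriction of $\lambda(y)$ to a compact subinterval depends only on the restriction of $y$ to a fixed larger compact subinterval. Hence $(\varphi_i)$ is locally finite and $\lambda(\sum c_iy_i)=\sum c_i\varphi_i$. Locally finite sums of solutions are solutions, so
$$\operatorname{sol}(A)=S_0\oplus\Big\{\sum_ic_i\varphi_i\Big\}. \tag{7}$$
The number of these features is $N=\dim Y_0\in\{0,1,\dots,\infty\}$.

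**Step 3: the operator.** We first observe that an operator $\sum_jb_j\partial^j$ with $b_j\in\widetilde{\mathcal F}$ which maps $\mathcal F$ into $\mathcal F$ has smooth coefficients. This follows by applying it to $1,t,t^2,\dots$ in turn.

In the situation of (b), the ranks of the $T_z$ are bounded. In the first two cases, $Z$ is finite. In the third, all elements of $K$ are periodic, so $Z$ and $z\mapsto\operatorname{rank}T_z$ are periodic too. Apply Lemma 1 with $\Lambda_z$ spanned by the coefficients of $T_z$. It gives $W$ with $W\mathcal F^r=E$. Set
$$B=PW.$$
Then $B\mathcal F^r=S_0\subseteq\mathcal F^n$, so $B$ has smooth coefficients, and (7) is the direct sum (4).

In the general situation of (a), take a real analytic $\theta$ with a zero of order $k_z$ at each $z\in Z$ and no other zeros (see Appendix A). Let $B$ be the operator $h\mapsto P(\theta h)$. Since $\theta\mathcal F^r\subseteq E$, it has smooth coefficients and image in $S_0$.

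Let $E_z$ be the finite dimensional space of polynomial vectors of degree less than $k_z$ in $\ker T_z$. The Taylor polynomial $q_z$ of any $p\in E$ at $z$ lies in $E_z$, and $p-\sum_z\chi_zq_z\in\theta\mathcal F^r$. We therefore obtain (4) by adding the features $P(\chi_zq)$, for $z\in Z$ and $q$ in a basis of $E_z$. They are smooth solutions and form a locally finite family.

In both situations the GP is exact by (3). If $A$ is analytic, the coefficients of $B$ are meromorphic and smooth, hence analytic.

**Step 4: minimality.** We claim that
$$X\in\mathcal F[\partial]^{n\times r'},\quad AX=0\quad\Longrightarrow\quad X\mathcal F^{r'}\subseteq S_0. \tag{8}$$
The operator $MX$ maps into $Y$, so its image is finite dimensional on compact subintervals. A non-zero entry of $MX$ would have a nowhere vanishing leading coefficient on some open interval. By uniqueness for ODEs it would be injective on the test functions of that interval, a contradiction. Hence $MX=0$, which proves (8).

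Now take any exact GP of the form (1), with operator $X$, with $r'$ latent processes, and with $N'$ features $\psi_i$. By (3), $AX=0$, and $X\mathcal F^{r'}+\{\sum c_i\psi_i\}$ is dense in $\operatorname{sol}(A)$. If $N'$ is finite, applying $M$ shows that the $M\psi_i$ span $Y_0$. Thus $N'\ge N$.

Finally, fix an interior point $t_0\notin Z$, and map each solution $f$ to the Taylor polynomial of $Lf$ of degree $k$ at $t_0$. This continuous map is onto $\mathbb R^{r(k+1)}$, as one sees from $f=Pp$ with $p$ supported near $t_0$. It remains onto on every dense subspace. Let $e$ bound the order of $LX$, and let $N_0$ be the number of $\psi_i$ that do not vanish identically near $t_0$. Then
$$r(k+1)\le r'(k+e+1)+N_0\qquad\text{for all }k.$$
Letting $k\to\infty$ gives $r\le r'$. ∎

For constant coefficients we have $Z=\emptyset$, $B=P$ and $\varphi_i=Cy_i$. With the Smith form and the usual exponential and trigonometric basis of $Y$, formula (2) is then the covariance of [4]. For variable coefficients, a singular point has two effects. It restricts the free functions to $E$, and it changes which autonomous motions exist, as recorded by $Y_0$.

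If $Z$ is finite, the proof is a finite procedure in exact arithmetic, once a basis of smooth solutions of the scalar equations $d_iy_i=0$ is known. For polynomial coefficients, the operator can be found without solving those equations and without locating any singular point.

**Theorem 2.** *There is a deterministic algorithm which, given $A\in\mathbb Q[t][\partial]^{m\times n}$, computes $B\in\mathbb Q[t][\partial]^{n\times r}$ with $B\mathcal F^r=S_0$ on every interval $I$. Its running time is polynomial in the bit size of the dense representation of $A$.*

This $B$ can be used in Theorem 1(b), and the first term of (2) is then a polynomial matrix times $k_{\rm SE}$. If the system is parametrizable on $I$, then $S_0=\operatorname{sol}(A)$ by (8), and that term is the whole covariance.

The proof, in Appendix B, computes the kernel of $A$ with denominators in $\partial$ instead of $t$. Clearing such denominators loses no solutions, because non-zero constant coefficient operators are surjective on $\mathcal F$. We claim no time bound for the features; see Section 5.3.

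**Example 3.** In Example 1 we have $P=(1,\ t^{-1}\partial,\ 0)^T$ and $E=\{p\mid p'(0)=0\}$. Hence $W=t\partial-1$. The smooth solutions of $t^3w'=2w$ are spanned by the two functions $w_\pm=e^{-1/t^2}\mathbf 1_{\{\pm t>0\}}$. Therefore
$$B=\begin{bmatrix}t\partial-1\\ \partial^2\\0\end{bmatrix},\qquad\varphi_\pm=\begin{bmatrix}0\\-w_\pm/t\\ w_\pm\end{bmatrix}.$$
The covariance of the state is
$$k_{xx}(t_1,t_2)=\big(1+t_1t_2+(1-t_1t_2)(t_1-t_2)^2\big)\,k_{\rm SE}(t_1,t_2).$$
One latent process and two features are necessary and sufficient, although the disturbance obeys a first order equation. No GP with analytic realizations is exact here, since every analytic solution has $w=0$.

## 5 Evaluation on examples

### 5.1 Oscillating gain - Infinitely many singular points

For $x'=\sin(t)\,u$ on $\mathbb R$, take $M=A$ and $Lf=x$. Then $Y=0$ and $P=(1,\ \sin(t)^{-1}\partial)^T$. The last row of Example 2 gives
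$$B=\begin{bmatrix}\sin(t)\,\partial-\cos(t)\\ \partial^2+1\end{bmatrix}.$$
A single latent process, without features, is exact across all zeros of the gain.

### 5.2 State space systems - Explicit features

**Proposition 1.** *Consider $x'=F(t)x+G(t)u$, with $F$ and $G$ matrices over $\mathbb Q[t]$. Let $B$ be given by Theorem 2, and let $\Phi$ be a fundamental matrix of $x'=Fx$. Then the centered GP with covariance*
$$B\,k_{\rm SE}\,(B')^T+\begin{bmatrix}\Phi(t_1)\Phi(t_2)^T&0\\0&0\end{bmatrix}$$
*is exact, whether or not the system is controllable.*

*Proof.* The solutions with polynomial input are analytic and dense in $\operatorname{sol}(A)$. Their images under $M$ are dense in the finite dimensional space $Y_0$, so they fill it. Since $M$ has polynomial coefficients, all elements of $Y_0$ are analytic.

Given a solution $(x,u)$, write $u=u_1+u_2$, where $u_i$ is smooth and vanishes on a non-empty open interval $J_i$. Let $(x_i,u_i)$ be the solution that vanishes on $J_i$. Its image under $M$ is analytic and vanishes on $J_i$, so it is zero. Thus $(x_i,u_i)\in S_0=B\mathcal F^r$. The remainder $(x-x_1-x_2,0)$ has the form $(\Phi c,0)$. Now apply (3). ∎

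### 5.3 Two singular points - An unavoidable zero test

The definition of $Y_0$ tests Taylor coefficients of solutions for equality. No method can avoid such tests in general.

Let $d\in\mathbb Q[t][\partial]$ have order $e$ and a leading coefficient without zeros on $I=[0,1]$. Let $v$ solve $dv=0$ with $v^{(j)}(0)=c_j\in\mathbb Q$ for $j<e$. Consider the system
$$a'=0,\qquad dy=0,\qquad y^{(j)}-c_ja=t\,u_j\quad(0\le j<e),\qquad y=(t-1)\,u_e$$
in the unknowns $a,y,u_0,\dots,u_e$. It forces $y=av$, and it has a smooth solution with $a\ne0$ if and only if $v(1)=0$.

Under any exact prior, the variance of $a$ is therefore positive if and only if $v(1)=0$. Suppose an algorithm could approximate the covariance of an exact prior to any precision, for every input system. Approximating this variance and $v(1)$ in parallel would decide whether $v(1)=0$, since exactly one of the two numbers is non-zero. To our knowledge, no such decision procedure is known.

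### 5.4 Degenerate gain - Sharpness of the hypotheses

**Proposition 2.** *Let $z_1<z_2<\cdots$ lie in $I$. Suppose $b\in\mathcal F$ vanishes to order at least $j$ at $z_j$, and is not identically zero on any $(z_j,z_{j+1})$. Then every exact GP of the form (1) for $x'=bu$ has infinitely many features.*

*Proof.* Let the operator of the GP have order at most $e$, and let $(X_1,X_2)^T$ be one of its columns, with $X_1=\sum_{i\le e}a_i\partial^i$. From $\partial X_1=bX_2$, the functions $a_e$ and $a_{i-1}+a_i'$ for $1\le i\le e$ are smooth multiples of $b$. By descending induction, $a_i$ vanishes at $z_j$ to order at least $j-e+i$. So $(X_1h)(z_j)=0$ for all $h$ and all $j>e$.

On the other hand, for any $k$, the values $x(z_{e+1}),\dots,x(z_{e+k})$ of a solution can be prescribed freely, using an initial value and inputs supported between consecutive $z_j$. By (3), the features must span these $k$ values. Since $k$ is arbitrary, there are infinitely many features. ∎

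A Weierstrass product gives an entire function $b$ of this kind on $\mathbb R$. So "locally finite" in Theorem 1(a) cannot be replaced by "finite".

On a compact interval, locally finite families are finite. So Theorem 1(a) is false when $b$ is a smooth sum of infinitely many bumps, placed in successive disjoint intervals.

Every Denjoy–Carleman class that is not quasi-analytic contains such a $b$. Such a class is defined by bounds $|b^{(k)}|\le cR^k\mu_k$, where $(\mu_k)$ is log-convex and $\sum\mu_{k-1}/\mu_k<\infty$. By [10, Theorem 1.3.5], for every summable sequence $a_0\ge a_1\ge\dots>0$ there is a non-zero smooth $\beta$, supported in $[0,\sum a_k]$, with $|\beta^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_0=\eta$ and $a_k=\min(\eta,\mu_{k-1}/\mu_k)$. Then $|\beta^{(k)}|\le c_\eta2^k\mu_k$, and the length of the support tends to zero with $\eta$. Summing translates of such bumps with small enough weights gives $b$.

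Quasi-analyticity is thus the exact threshold for Theorem 1(a) among these classes. Beyond it, the following weaker statement remains. Its proof, in Appendix C, is not constructive.

**Proposition 3.** *For every $A\in\mathcal F[\partial]^{m\times n}$ there is an exact GP $Bh+\sum_i\xi_i\varphi_i$ with $B\in\mathcal F[\partial]^{n\times n}$, where the series converges almost surely in $\mathcal F^n$ and the features are locally finite on a dense open subset of $I$.*

## 6 Conclusion

The LODE-GP theorem extends from constant to quasi-analytic coefficients, with arbitrary singular points and no extra latent processes. On compact intervals, and for polynomial or periodic coefficients, the same prior also has the least number of features. For polynomial coefficients over $\mathbb Q$ its operator part is computable in polynomial time. Computing the features in full generality requires a zero test for values of solutions of scalar ODEs, which state space systems avoid. We have not determined the least number of features for general analytic systems on non-compact intervals.

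## Appendices

### A Proof of Lemma 1

We use two classical facts about a discrete subset of $I$. There is a real analytic function with zeros of prescribed finite orders on it and no other zeros. There is also a real analytic function with a prescribed finite Taylor polynomial at each of its points.

For $I=\mathbb R$, these follow from Weierstrass products and the interpolation theorem [20, Theorems 15.9 and 15.13], taking real parts in the latter. In general, enlarge $I$ beyond the endpoints it contains, and map the resulting open interval analytically and diffeomorphically onto $\mathbb R$. For finite sets, use polynomials.

We argue by induction on $\kappa$. Remove from $Z$ the points with $\Lambda_z=0$. If none remain, take $W$ to be the identity. Otherwise choose a non-zero $\ell_z\in\Lambda_z$ for every $z\in Z$. We first construct a first order operator $W_1$ with
$$W_1\mathcal F^r=\bigcap_{z\in Z}\ker\ell_z. \tag{9}$$

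**Reduction to one component.** Write $\ell_z(p)=\operatorname{Res}_z(\omega_zp)$, where
$$\omega_z=\sum_{j=1}^{s_z}a_{z,j}(t-z)^{-j},\qquad a_{z,j}\in\mathbb R^{1\times r},\quad a_{z,s_z}\ne0.$$
Countably many hyperplanes do not cover $\mathbb R^r$, so some $c\in\mathbb R^r$ has $a_{z,s_z}c\ne0$ for all $z$. Change the basis of $\mathbb R^r$ so that $c$ is the first basis vector, and rescale each $\ell_z$. We may then assume that the first entry of $a_{z,s_z}$ is any prescribed non-zero number.

Let $\theta$ and $\sigma$ be analytic functions with zero set $Z$, whose zeros at $z$ have orders $s_z$ and $1$ respectively. The row $\theta\omega_z$ is analytic near $z$. We choose the scaling so that its first entry equals $1$ at $z$.

Choose an analytic row $v=(v_1,\dots,v_r)$ on $I$ with
$$v\equiv\theta\omega_z\pmod{(t-z)^{s_z}}\qquad\text{for all }z\in Z.$$
We can arrange $v_1>0$ on $I$. To do so, take $v_1=a^2+\theta^2$, where $a$ interpolates the positive square root of the first entry of $\theta\omega_z$ to that order at each $z$.

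Since $v/\theta-\omega_z$ has no pole at $z$, we have $\ell_z(p)=\operatorname{Res}_z(vp/\theta)$. Let $G$ be the identity matrix with its first row replaced by $v$. Its determinant is $v_1$, so $G^{-1}$ is analytic on $I$.

**The scalar operator.** Define
$$\Delta h=\theta\cdot\Big(\frac{\sigma h}{\theta}\Big)'=\sigma h'+\Big(\sigma'-\frac{\sigma\theta'}{\theta}\Big)h.$$
Its coefficients are analytic, because $\theta'/\theta$ has only simple poles, all in $Z$. We claim that
$$\Delta\mathcal F=\{q\in\mathcal F\mid\operatorname{Res}_z(q/\theta)=0\text{ for all }z\in Z\}.$$
Derivatives of elements of $\widetilde{\mathcal F}$ have no residues, which gives one inclusion.

Conversely, suppose $q/\theta$ has no residues. Near each $z$, integrate its principal part and its smooth part separately. This gives a local primitive with a pole of order at most $s_z-1$. Local primitives differ by constants on overlapping intervals, so they can be adjusted and glued to a primitive $Q\in\widetilde{\mathcal F}$ on $I$. The function $\theta/\sigma$ vanishes to order $s_z-1$ at $z$. Hence $h=\theta Q/\sigma$ is smooth, and $\Delta h=q$.

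It follows that $W_1=G^{-1}\operatorname{diag}(\Delta,1,\dots,1)$ satisfies (9).

**Induction.** The spaces $\Lambda_z'=\{\ell\circ W_1\mid\ell\in\Lambda_z\}$ again consist of point conditions at $z$. They have dimension at most $\kappa-1$, because $\ell_z\circ W_1=0$. Let $W_2$ be the operator that the induction hypothesis gives for them. By (9), the common kernel of the $\Lambda_z$ lies in $W_1\mathcal F^r$, and its preimage under $W_1$ is $W_2\mathcal F^r$. So $W=W_1W_2$ has the required image and order.

If $Z$ is finite, then $\theta,\sigma,v$ can be taken polynomial at every stage. The coefficients of $W$ are then rational and have no poles on $I$. ∎

### B Proof of Theorem 2

Let $\mathcal R=\mathbb R(\partial)[t]$ be the ring of finite sums $\sum_jt^jx_j(\partial)$ with rational functions $x_j$, subject to
$$x(\partial)\,t=t\,x(\partial)+x'(\partial).$$
Both $\mathcal R$ and $\mathbb R(t)[\partial]$ are Ore localizations of the Weyl algebra $\mathbb R[t][\partial]$. All three rings have the same skew field of fractions, over which $A$ has rank $n-r$. Let $\tau$ bound the degree of $A$ in $t$, and consider the right $\mathcal R$-module
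$$\mathcal N=\{v\in\mathcal R^n\mid Av=0\}.$$

**A basis of $\mathcal N$.** The monomials $t^j\mathbf e_i$ form a basis of $\mathcal R^n$ as a right vector space over the commutative field $\mathbb R(\partial)$. Order them first by $j$ and then by $i$. For each position $i$ that occurs in a leading monomial of an element of $\mathcal N$, choose $b_i\in\mathcal N$ with leading monomial $t^{\delta_i}\mathbf e_i$ and $\delta_i$ minimal.

The leading monomial of $b_it^j$ is $t^{\delta_i+j}\mathbf e_i$. These monomials are distinct, and they exhaust the leading monomials of $\mathcal N$. So the $b_it^j$ form an $\mathbb R(\partial)$-basis of $\mathcal N$, and the $b_i$ form an $\mathcal R$-basis. Passing to the skew field of fractions shows that there are $r$ of them.

**Degree bound.** For large $k$, the elements of $\mathcal N$ of degree at most $k$ in $t$ form a space of dimension $r(k+1)-\sum_i\delta_i$.

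Choose $n-r$ rows of $A$ that span its row space over the skew field. They define the same kernel. They map the vectors of degree at most $k$, right $\mathbb R(\partial)$-linearly, into a space of dimension $(n-r)(k+\tau+1)$. Hence
$$r(k+1)-\sum_i\delta_i\ \ge\ n(k+1)-(n-r)(k+\tau+1).$$
This gives $\sum_i\delta_i\le(n-r)\tau\le n\tau$.

**The algorithm.** Form the matrix $H$ of the map $v\mapsto Av$ on vectors of degree at most $n\tau$, with columns in increasing monomial order. It has $m(n\tau+\tau+1)$ rows and $n(n\tau+1)$ columns. By the Leibniz rule, its entries lie in $\mathbb Q[\partial]$, have degree at most the order of $A$, and have polynomial bit size.

A monomial of degree at most $n\tau$ is a leading monomial of $\mathcal N$ exactly when its column depends linearly on the earlier columns. This condition is the same over $\mathbb Q(\partial)$ and $\mathbb R(\partial)$. For each position $i$, take the first dependent column, if there is one. Apply Cramer's rule to it and a maximal independent set of earlier columns. This gives a valid $b_i$ whose coefficients are minors of $H$, up to sign.

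Ranks and minors of matrices over $\mathbb Q[\partial]$ are computable in deterministic polynomial time, by evaluation, rational linear algebra and interpolation. Output the matrix $B$ with columns $b_i$.

**Correctness.** Fix an interval $I$. Since $AB=0$, (8) gives $B\mathcal F^r\subseteq S_0$.

For the converse, take the operator $B_0=PW$ from the proof of Theorem 1(b), with $W$ rational as in Lemma 1. Then $B_0\mathcal F^r=S_0$, and the coefficients of $B_0$ are rational functions without poles on $I$. Let $\nu$ be a common denominator without zeros on $I$, and let $e$ be the order of $B_0$. By the Leibniz rule, $X=B_0\,\nu^{e+1}$ has polynomial coefficients. It satisfies $AX=0$ and $X\mathcal F^r=S_0$.

The columns of $X$ lie in $\mathcal N$, so $X=BQ$ for some $Q\in\mathcal R^{r\times r}$. Choose a non-zero $q\in\mathbb R[\partial]$ such that $Qq$ has entries in $\mathbb R[t][\partial]$. Inhomogeneous ODEs with constant coefficients are solvable on $I$, so $q\mathcal F=\mathcal F$. Therefore
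$$S_0=X\mathcal F^r=(Xq)\mathcal F^r=B\,(Qq)\mathcal F^r\subseteq B\mathcal F^r.\qquad∎$$

### C Proof of Proposition 3

Every non-empty open subinterval of $I$ contains one on which the elimination of Section 3.2 runs with smooth coefficients. Indeed, before each step we can shrink the interval until every entry is zero or has a nowhere vanishing leading coefficient. The order of a pivot decreases strictly in each round until its row and column are cleared. So all orders that occur are bounded in terms of $m$, $n$ and the order of $A$.

Take a maximal family $J_1,J_2,\dots$ of disjoint such intervals. Its union $\Omega$ is open and dense. Let $P_\alpha,M_\alpha,L_\alpha$ be the matrices obtained on $J_\alpha$. The scalar equations there are non-singular, so $M_\alpha\operatorname{sol}(A)$ is finite dimensional.

Pad each $P_\alpha$ with zero columns to size $n\times n$, and pad $L_\alpha$ with zero rows accordingly. Let $(\chi_{\alpha j})_j$ be a locally finite partition of unity on $J_\alpha$ with compact supports. For small enough $\varepsilon_{\alpha j}>0$, the series
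$$B=\sum_{\alpha,j}\varepsilon_{\alpha j}\,P_\alpha\chi_{\alpha j}$$
converges coefficientwise in $\mathcal F$, and $AB=0$. On $J_\alpha$ it equals $P_\alpha$ composed with multiplication by a positive smooth function. Hence $B\mathcal F^n$ contains $P_\alpha p$ for every smooth $p$ with compact support in $J_\alpha$.

Let $H_0=\operatorname{sol}(A)$, and let $H_j$ consist of the solutions with $M_\alpha f=0$ on $J_\alpha$ for all $\alpha\le j$. Choose a complement $G_j$ of $H_{j+1}$ in $H_j$. It is finite dimensional. Choose increasing compact sets $\Omega_j\subset\bigcup_{\alpha\le j}J_\alpha$ such that every compact subset of $\Omega$ lies in one of them.

For $f\in H_j$ and $\alpha\le j$ we have $f=P_\alpha L_\alpha f$ on $J_\alpha$. Let $\zeta_\alpha\in C_c^\infty(J_\alpha)$ equal $1$ near $\Omega_j\cap J_\alpha$. Subtracting $\sum_{\alpha\le j}P_\alpha(\zeta_\alpha L_\alpha f)\in B\mathcal F^n$ from $f$ makes it vanish on $\Omega_j$.

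Let $(f_j)_{j\ge0}$ be dense in $\operatorname{sol}(A)$. For each $j$, apply this correction to a basis of $G_j$ and to the component of $f_j$ in $H_j$ with respect to
$$\operatorname{sol}(A)=G_0\oplus\dots\oplus G_{j-1}\oplus H_j.$$
The resulting solutions $\varphi_i$ are locally finite on $\Omega$, and $B\mathcal F^n+\operatorname{span}(\varphi_i)$ contains every $f_j$.

Rescale $\varphi_i$ so that its $C^i$ norm on $I_i$ is at most $2^{-i}$, where $(I_i)$ is a compact exhaustion of $I$. Then $\sum_i\xi_i\varphi_i$ converges almost surely in $\mathcal F^n$, and its sum is a solution. Its tails tend to zero in probability and are independent of $h$ and of the preceding terms. So the support of the GP contains $B\mathcal F^n+\operatorname{span}(\varphi_i)$, and therefore equals $\operatorname{sol}(A)$. ∎
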